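# The equitable dispersion problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prokopyev, Kong and Martinez-Torres proved that the Max-Minsum and Min-Diff dispersion problems are strongly NP-hard for arbitrary distance matrices. We show that two dimensions suffice for hardness. Both problems are strongly NP-hard for points in the plane with rectilinear distances. With coordinates written in binary, both are NP-hard in the plane under the $L_p$ norm for every fixed rational $p>1$. In the Euclidean plane, again with binary coordinates, it is NP-hard to approximate the Min-Diff problem on $n$ points within a factor $2^{n^s}$, for any fixed $s$. On a line, both problems are solvable in polynomial time.

*Keywords:* Equitable dispersion; Remote-star; Facility location; Computational complexity

## 1. Introduction

Let $N$ be a set of $n$ candidate sites with distances $d(u,v)$, from which a subset $M$ of $m$ sites must be selected. Each selected site $u$ has a total dispersion $c(M,u)=\sum_{v\in M}d(u,v)$. Prokopyev, Kong and Martinez-Torres [9] considered two ways of making these totals equitable. *Max-Minsum DP* maximizes the smallest total, and *Min-Diff DP* minimizes the difference between the largest and the smallest.

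They proved that both problems are strongly NP-hard and remain NP-hard under sign restrictions on the distances [9, Propositions 7–9]. Their proof for Min-Diff DP shows that testing for optimum zero is hard, so no approximation ratio is attainable for general matrices unless P = NP. Their third problem, Max-Mean DP, is polynomially solvable for nonnegative distances [8,9] and does not concern us here.

These reductions write an arbitrary graph into the distance matrix. Adding a large constant to all distances makes such instances Euclidean, but in a dimension that grows with $n$; see [2] for a related use of nearly equal distances. In facility location, however, the sites usually lie in a plane.

Among the classical dispersion problems, maximizing the minimum distance is polynomial on a line and NP-hard in the plane [11]. Maximizing the sum of all distances is polynomial on a line [10] and has a polynomial-time approximation scheme (PTAS) for rectilinear distances in fixed dimension [6].

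Max-Minsum DP is also known as *remote-star*. Chandra and Halldórsson [3] showed that it is NP-hard in general metrics and gave a 2-approximation. The work closest to ours is that of Cevallos, Eisenbrand and Morell [1]. They obtained a PTAS for remote-star in doubling metrics, which include all normed planes, and pointed out that no hardness proof in fixed dimension was known. Their own NP-hardness theorem concerns *squared* Euclidean distances in $\mathbb R^3$ and leaves the case of ordinary distances open. Later work on Min-Diff DP has concentrated on heuristics (e.g., [12]). We know of no earlier hardness result for either problem in a normed plane.

Our main result is the following.

**Theorem 1.** *Let the sites be distinct points with integer coordinates, let distances be measured in the $L_p$ norm, and let $m$ be part of the input.*

*(a) For $p=1$ and $p=\infty$, Max-Minsum DP and Min-Diff DP are strongly NP-hard in the plane.*

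*(b) For every fixed rational $p>1$, both problems are NP-hard in the plane.*

*(c) For $p=2$ and every fixed positive integer $s$, it is NP-hard to approximate Min-Diff DP in the plane within a factor $2^{n^s}$.*

*(d) On a line, both problems are solvable in polynomial time.*

In (b) and (c) the coordinates have polynomially many bits, and we do not claim strong NP-hardness. Appending zero coordinates carries (a)–(c) to every higher dimension.

Section 2 fixes the notation and proves the elementary part (d). Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 6 restates the results for graphs, and Section 7 lists open questions.

## 2. Equity measures

A *selection* is a subset $M\subseteq N$ with $|M|=m\ge2$. We write $c(u)$ for $c(M,u)$ when $M$ is clear. The two measures, denoted by $f_3$ and $f_4$ in [9], are

$$\operatorname{Minsum}(M)=\min_{u\in M}c(u),\qquad \operatorname{Diff}(M)=\max_{u\in M}c(u)-\min_{u\in M}c(u).$$

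Our constructions use coincident sites and non-integer coordinates. Both can be removed whenever there is a gap between yes- and no-instances.

**Lemma 1.** *If every site moves by at most $\theta$, then every total changes by at most $2n\theta$, and both measures change by at most $4n\theta$. Consequently, for $g>0$ and any integer $G\ge80n^2/g$, the sites can be moved to distinct points of $G^{-1}\mathbb Z^2$ so that both measures of every selection change by at most $g/10$.*

**Proof.** The first claim is the triangle inequality. For the second, process the sites in turn. Take a grid point within distance $2/G$ of the site and shift it horizontally, by fewer than $n$ grid steps, to an unused position. Then $\theta\le 2n/G$. □

Multiplication by $G$ then gives distinct integer points.

**Proposition 1.** *Max-Minsum DP and Min-Diff DP are polynomially solvable on a line.*

**Proof.** Let $x_1\le\dots\le x_m$ be a selection, and put $k=\lfloor m/2\rfloor$ and $\chi=m-2k$. The function $x\mapsto\sum_j|x-x_j|$ is convex and is minimized at $x_{k+1}$. Hence

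$$\operatorname{Minsum}(M)=\sum_{j=1}^k(x_{m+1-j}-x_j),$$

which is maximized by any selection containing the $k$ leftmost and the $k$ rightmost sites.

The largest total occurs at $x_1$ or $x_m$. Thus $\operatorname{Diff}(M)$ is the larger of

$$2\sum_{j=1}^k(x_j-x_1)+\chi(x_{k+1}-x_1)\quad\text{and}\quad 2\sum_{j=1}^k(x_m-x_{m+1-j})+\chi(x_m-x_{k+1}).$$

Keep $x_1$, $x_m$ and, for odd $m$, the median fixed. Neither expression increases if the first $k$ selected sites are made consecutive in $N$, and likewise the last $k$. Only $O(n^3)$ selections have this form. □

## 3. Computational complexity for rectilinear distances

The standard map $(x,y)\mapsto(x+y,x-y)$ turns $L_\infty$ distances into $L_1$ distances twice as large. It therefore suffices to work with $L_\infty$.

We reduce from 3-PARTITION, which is strongly NP-complete [7]. Its input consists of positive integers $B$ and $a_1,\dots,a_K$, where $K=3q$, $B/4<a_i<B/2$ and $\sum_i a_i=qB$. Let $E=\{1,\dots,K\}\times\{1,\dots,q\}$. Call $S\subseteq E$ *exact* if each $i$ occurs in exactly one pair of $S$ and $\sum_{i:(i,j)\in S}a_i=B$ for each $j$. The question is whether an exact set exists. In an exact set, each $j$ occurs three times.

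### 3.1. Encoding by sums of distances

For $e=(i,j)$, put $\alpha_e=-i$ and $\beta_e=2jB+a_i$. Define

$$\mathcal T=\{-K-1,\dots,-1,0\}\cup\{2B,3B,\dots,(2q+2)B\},$$

$$\phi_e(t)=|t-\alpha_e|+|t-\beta_e|,\qquad \Phi_S(t)=\sum_{e\in S}\phi_e(t),$$

$$\Phi(t)=\sum_{i=1}^K|t+i|+\sum_{j=1}^q|3t-(6j+1)B|.$$

We also need the positive integers

$$\Omega_0=\sum_{t\in\mathcal T}\Phi(t),\qquad \omega_e=\Omega_0+1+\sum_{t\in\mathcal T}\phi_e(t),\qquad \Omega=K(\Omega_0+1)+\Omega_0.$$

Write $\omega(S)=\sum_{e\in S}\omega_e$.

**Lemma 2.** *Let $S\subseteq E$.*

*(i) If $S$ is exact, then $|S|=K$, $\Phi_S=\Phi$ on $\mathcal T$, and $\omega(S)=\Omega$.*

*(ii) If $\omega(S)=\Omega$, then $|S|\le K$.*

*(iii) If $|S|=K$, $\omega(S)=\Omega$ and $\Phi_S\ge\Phi$ on $\mathcal T$, then $S$ is exact.*

**Proof.** (i) The three numbers $\beta_e$ belonging to a given $j$ have sum $(6j+1)B$. They lie in the interval $(2jB,(2j+1)B)$, which misses $\mathcal T$. Hence $\Phi_S=\Phi$ on $\mathcal T$, and summing over $t$ gives $\omega(S)=\Omega$.

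(ii) Any $K+1$ weights sum to at least $(K+1)(\Omega_0+1)>\Omega$.

(iii) The first two assumptions give $\sum_t\Phi_S(t)=\sum_t\Phi(t)$. With the third, this yields $\Phi_S=\Phi$ on $\mathcal T$. We compare second differences using

$$|t-b-x|-2|t-x|+|t+b-x|=2\max\{0,\,b-|t-x|\}\qquad(b>0).$$

For $t=-i$ and $b=1$, the comparison shows that $i$ occurs exactly once in $S$. For $t=(2j+1)B$ and $b=B$, it gives $2\sum_{i:(i,j)\in S}a_i=2B$. □

### 3.2. The point set

We now enforce the equation and the inequalities of Lemma 2(iii) geometrically. Let $S_0=\{(i,\lceil i/3\rceil):1\le i\le K\}$ and

$$X=\sum_{e\in S_0}(\alpha_e+\beta_e),\qquad Y_0=\sum_{e\in S_0}(\beta_e-\alpha_e).$$

Both sums are unchanged if $S_0$ is replaced by an exact set. Put

$$\eta=\frac1{8(\Omega+\omega(E))},\qquad \nu=K+1+|\mathcal T|.$$

The *assignment sites* $v_e$, $e\in E$, and the *counterweight* $o$ are

$$v_e=(\alpha_e+\beta_e+\eta\omega_e,\ \beta_e-\alpha_e),\qquad o=\Big(-X-\eta\Omega-2\sum_{t\in\mathcal T}t,\ 1\Big).$$

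Let $L$ be the least integer such that $|x|+|y|\le L$ for each of these sites $(x,y)$, and $2|t|+1\le L$ for each $t\in\mathcal T$. Define

$$D_t=\Phi(t)+\|o-(2t,0)\|_\infty+\sum_{t'\in\mathcal T}2|t-t'|.$$

Let $W$ be the least integer exceeding $|E|$, $\nu L$ and $8\nu\max_t|\nu L-D_t+\frac12|$. The *test sites* are

$$u_t=(2t,y_t),\qquad y_t=\frac{\nu L-D_t+\frac12}{W},\qquad t\in\mathcal T.$$

Thus $|y_t|\le1/(8\nu)$. The sites $v_e$, $o$ and $u_t$ form the *core*, and all of them satisfy $|x|+|y|\le L$.

Next put

$$Y=Y_0+1+\sum_t y_t,\qquad H=\frac{(6W+2\nu)L-2Y}{W+\nu}.$$

Since $Y$ is a sum of $\nu$ ordinates of core sites, $|Y|\le\nu L$, and hence $H\ge2L$. The *frame* consists of

- $W$ copies of each of $z_+=(L,0)$, $z_-=(-L,0)$ and $w_+=(0,2L)$;
- $2W$ copies of $w_-=(0,-H)$.

Set $m=5W+\nu$. A selection omits $|E|-K<W$ sites, so it contains a copy of each of the four frame points. Finally, let

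$$F=2WH+4WL,\qquad T=F+\nu L,\qquad U=\tfrac12m(2L+H).$$

### 3.3. The reduction

**Proposition 2.** *Max-Minsum DP and Min-Diff DP are strongly NP-hard in the plane under the $L_1$ and $L_\infty$ norms.*

**Proof.** If $v=(x,y)$ satisfies $|x|+|y|\le L$, then

$$d(v,z_\pm)=L\mp x,\qquad d(v,w_+)=2L-y,\qquad d(v,w_-)=H+y.\tag{1}$$

This applies to the core and to $z_\pm$. Let $\xi(M)$ be the sum of the abscissae of the selected sites. If $M$ contains $k_\pm$ copies of $w_\pm$, then

$$c(z_\pm)=mL+k_+L+k_-(H-L)\mp\xi(M)\le T\mp\xi(M),\tag{2}$$

with equality when all copies of $w_\pm$ are selected. The distances from any site to $w_+$ and $w_-$ add up to $2L+H$. Thus every selection satisfies

$$c(w_+)+c(w_-)=2U.\tag{3}$$

For $S\subseteq E$ with $|S|=K$, let $M_S$ be the selection that omits exactly the sites $v_e$ with $e\notin S$. By (1), the full frame contributes $F+Wy$ to the total of a core site with ordinate $y$. Moreover, $d(u_t,u_{t'})=2|t-t'|$, and

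$$\|(\alpha_e+\beta_e,\beta_e-\alpha_e)-(2t,0)\|_\infty=\phi_e(t).$$

The definition of $y_t$ therefore gives

$$\Big|c(M_S,u_t)-\big(T+\tfrac12+\Phi_S(t)-\Phi(t)\big)\Big|\le(K+1)|y_t|+\eta\,\omega(S)\le\tfrac14.\tag{4}$$

*Suppose that $S$ is exact.* We show that all totals of $M_S$ lie in $[T,U]$. By Lemma 2(i) and the choice of $o$, we have $\xi(M_S)=0$, so $c(z_\pm)=T$. Furthermore,

$$c(w_-)=W(2L+H)+2WH+\nu H+Y,$$

$$c(w_+)=2W(2L+H)+4WL+2\nu L-Y.$$

These are equal by the choice of $H$, so both equal $U$ by (3). The second formula shows that $U\ge F+4WL\ge T$.

Each core total is at most $F+WL+2\nu L\le U$. The sites $v_e$ and $o$ have ordinate at least 1, so their totals are at least $F+W\ge T$. The test sites have totals above $T$ by (4). Hence

$$\operatorname{Minsum}(M_S)=T,\qquad \operatorname{Diff}(M_S)=U-T.$$

*Conversely, suppose that $\operatorname{Minsum}(M)\ge T$.* By (2), $\xi(M)=0$. Let $S=\{e:v_e\in M\}$. There are only $m-K$ sites other than assignment sites, so $|S|\ge K$.

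Modulo 1, $\xi(M)$ equals $\eta(\omega(S)-\Omega)$ if $o\in M$, and $\eta\,\omega(S)$ otherwise. Both numbers have absolute value at most $1/8$, and the second is positive. It follows that $o\in M$ and $\omega(S)=\Omega$. By Lemma 2(ii), $|S|=K$, so $M=M_S$.

Now (4) gives $\Phi_S(t)-\Phi(t)\ge-3/4$ for all $t\in\mathcal T$. These differences are integers, so they are nonnegative, and $S$ is exact by Lemma 2(iii).

All coordinates, and also $T$, are integer multiples of $g=\eta/(W(W+\nu))$. By (3), the largest total is always at least $U$. Thus, in a no-instance, every selection satisfies

$$\operatorname{Minsum}(M)\le T-g,\qquad \operatorname{Diff}(M)\ge U-T+g.$$

The number of sites, the absolute values of the coordinates and $1/g$ are bounded by a polynomial in $qB$. Lemma 1 now produces distinct integer points of polynomial magnitude and preserves a positive gap. □

## 4. Computational complexity for $L_p$ distances

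The identities (1) fail for $1<p<\infty$. Instead, we place the sites near the corners of an equilateral triangle.

**Proposition 3.** *For every fixed rational $p>1$, Max-Minsum DP and Min-Diff DP are NP-hard in the plane under the $L_p$ norm.*

**Proof.** It is NP-complete to decide whether some $q$ of the positive integers $a_1,\dots,a_{2q}$ sum to half of their total $A$ [7, problem SP12]. Put $b_i=2qa_i-A$ and $\beta=1+\max_i|b_i|$. The question becomes whether $b(S)=\sum_{i\in S}b_i$ vanishes for some $S$ with $|S|=q$.

Let

$$K=2q+1,\qquad\delta=\frac1{10K},\qquad h=(2^p-1)^{1/p},\qquad\gamma=\|(1,h+\delta)\|_p-2.$$

The function $y\mapsto\|(1,y)\|_p$ is convex and 1-Lipschitz. It rises from 1 to 2 on $[0,h]$, and $h<2$. Hence $\delta/2\le\gamma\le\delta$.

For a small $\varepsilon>0$, take the following sites:

- $K$ copies of each of $z_\pm=(\pm1,0)$;
- $q+1$ copies of $w=(0,h+\delta)$;
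- the points $v_i=(\varepsilon b_i,h)$, $i=1,\dots,2q$.

Set $m=3K$. A selection omits $q$ sites, so it contains copies of $z_+$, $z_-$ and $w$, as well as some $v_i$. Define

$$T=4K+(q+1)\gamma,\qquad U=4K+2K\gamma+q\delta.$$

Then $4K\le T\le U\le4K+1$.

Suppose that $M$ omits $k_\pm$ copies of $z_\pm$ and $k$ copies of $w$, and put $k'=k_++k_-$. At $\varepsilon=0$ the totals are

$$\begin{aligned}
c(z_\pm)&=4K+2k_\pm+(q+1-k)\gamma,\\
c(v_i)&=4K-2k'+(q+1-k)\delta,\\
c(w)&=(2+\gamma)(2K-k')+(q+k'+k)\delta.
\end{aligned}$$

If $k'\ge1$, then one of $c(z_\pm)$ exceeds $U$, while $c(v_i)\le T-1$. If $k'=0$ and $k\ge1$, then $c(w)\ge U$ and $c(z_\pm)\le T-\delta/2$. Require $16n\varepsilon\beta\le\delta$. By Lemma 1, every selection with $k'+k\ge1$ then satisfies

$$\operatorname{Minsum}(M)\le T-\delta/4,\qquad\operatorname{Diff}(M)\ge U-T+\delta/4.\tag{5}$$

The remaining selections consist of all copies of $z_\pm$ and $w$ together with the sites $v_i$, $i\in S$, where $|S|=q$. Put $\kappa=2^{1-p}$. Taylor expansion of $\|(x,h)\|_p$ at $x=1$ gives

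$$c(z_\pm)=T\mp\kappa\varepsilon\,b(S)+O(q\varepsilon^2\beta^2),\tag{6}$$

with a constant depending only on $p$. Since $\delta\le\|(x,\delta)\|_p\le\delta+|x|^p\delta^{1-p}$, we also have

$$U\le c(w)\le U+q(\varepsilon\beta)^p\delta^{1-p}.\tag{7}$$

Convexity gives $d(v_i,z_+)+d(v_i,z_-)\ge4$, and clearly $d(v_i,w)\ge\delta$. Together with Lemma 1, this yields

$$T\le c(v_i)\le4K+(q+1)\delta+2n\varepsilon\beta\le U.$$

Choose $\varepsilon=(n\beta)^{-r}$, where $r$ is a sufficiently large integer depending only on $p$. Then $16n\varepsilon\beta\le\delta$, and the error terms in (6) and (7) are at most $\kappa\varepsilon/8$.

In a yes-instance, some selection has

$$\operatorname{Minsum}(M)\ge T-\kappa\varepsilon/8,\qquad \operatorname{Diff}(M)\le U-T+\kappa\varepsilon/4.$$

In a no-instance, $|b(S)|\ge1$ whenever $|S|=q$. By (5)–(7), every selection then has

$$\operatorname{Minsum}(M)\le T-7\kappa\varepsilon/8,\qquad \operatorname{Diff}(M)\ge U-T+7\kappa\varepsilon/8.$$

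Apply Lemma 1 with $g=\kappa\varepsilon/2$. Polynomially many bits of the coordinates and thresholds suffice, and they can be computed in polynomial time. □

## 5. Inapproximability of Min-Diff DP for Euclidean distances

The optima of Min-Diff DP above are close to $U-T$, which is much larger than the gap. To obtain a large ratio, we must make *all* totals almost equal in a yes-instance. We place every site but one on a circle. Three consecutive sites can then be moved so that, to first order, only the total of the exceptional site changes.

### 5.1. Perturbations of a regular polygon

Identify the plane with $\mathbb C$. Let $m\ge11$ be prime, let $h=\pi/m$, and let $v_j=e^{2\mathrm ijh}$ for $j=0,\dots,m-1$. Site indices are read modulo $m$. For $x\in\mathbb C^m$, define $C(x)\in\mathbb R^m$ by

$$C_j(x)=\sum_l|x_j-x_l|,$$

and let $J_x$ be the real derivative of $C$ at $x$. Vectors carry the maximum norm. We write $e_0=(1,0,\dots,0)$ and $\operatorname{osc}y=\max_jy_j-\min_jy_j$.

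The symbol $O^*(Z)$ denotes a quantity bounded by $Z$ times a fixed power of $m$. We assume $0<\delta\le m^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant. The powers hidden in $O^*$ do not depend on $c_0$. If $\|x-v\|\le1/m$, the points $x_j$ are at least $2/m$ apart. All derivatives of $C$ of order at most two are therefore $O^*(1)$ in this region.

Suppose that the point $e^{2\mathrm i\varphi}$ moves with velocity $(r+\mathrm it)e^{2\mathrm i\varphi}$, so that $r$ is the radial and $t$ the tangential component. Put $\zeta=t+\mathrm ir$. If $\theta=\varphi-\psi$ and $0<|\theta|<\pi$, its distance to $e^{2\mathrm i\psi}$ changes at the rate

$$\operatorname{sgn}(\theta)(r\sin\theta+t\cos\theta)=\operatorname{sgn}(\theta)\operatorname{Re}(\zeta e^{-\mathrm i\theta}).\tag{8}$$

Let $R=\sum_{k=1}^{m-1}\sin kh=\cot(h/2)$, and note that $\sum_{k=1}^{m-1}\cos kh=0$. For $u_j=(r_j+\mathrm it_j)v_j$, formula (8) gives

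$$(J_vu)_j=Rr_j+\sum_{k=1}^{m-1}(r_{j+k}\sin kh+t_{j+k}\cos kh).$$

Define $(\Lambda y)_j=y_{j-1}-2y_j\cos h+y_{j+1}$. Both $\sin kh$ and $\cos kh$ satisfy the recurrence $f_{k-1}-2f_k\cos h+f_{k+1}=0$. Only boundary terms survive when $\Lambda$ is applied, and we obtain

$$(\Lambda J_vu)_j=(Rr_{j-1}+t_{j-1})+2(\sin h-R\cos h)r_j+(Rr_{j+1}-t_{j+1}).\tag{9}$$

The eigenvalues $2\cos2kh-2\cos h$ of $\Lambda$ are nonzero, so $\Lambda$ is injective. It maps vectors with zero sum to vectors with zero sum, and $\operatorname{osc}\Lambda y\le4\operatorname{osc}y$.

**Lemma 3.** *There is a configuration $x$ with $|x_0|=1+\delta$ and $|x_j|=1$ for $j\ne0$, such that $\|x-v\|=O^*(\delta)$ and $\operatorname{osc}C(x)=O^*(\delta^4)$.*

**Proof.** Start from $v$ and multiply $v_0$ by $1+\delta$. The oscillation is then $O^*(\delta)$.

Suppose that the current configuration satisfies $\|x-v\|=O^*(\delta)$ and $\operatorname{osc}C(x)=O^*(\delta^k)$, with $k\ge1$. Let $y$ be the vector with zero sum for which $C(x)+y$ is constant. Solve

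$$t_0=0,\qquad t_{j-1}-t_{j+1}=(\Lambda y)_j\quad\text{for all }j.$$

This is possible because steps of length two form a single cycle modulo $m$ and $\Lambda y$ has zero sum. The solution satisfies $\|t\|\le4m\|y\|=O^*(\delta^k)$. By (9) and the injectivity of $\Lambda$, the vector $u_j=\mathrm it_jv_j$ satisfies $J_vu=y$.

Replace each $x_j$ by $e^{\mathrm it_j}x_j$. The moduli are unchanged and the displacement is $u+O^*(\delta^{k+1})$. Hence $C$ changes by $y+O^*(\delta^{k+1})$, and the oscillation becomes $O^*(\delta^{k+1})$. Three such rounds prove the lemma. □

Fix this $x$, and write $x_j/|x_j|=e^{2\mathrm i\varphi_j}$ with $\varphi_j=jh+O^*(\delta)$. Let $g^j\in\mathbb C^m$ be supported on $\{j-1,j,j+1\}$, with entries $(r_l+\mathrm it_l)v_l$ determined by

$$(\zeta_{j-1},\zeta_j,\zeta_{j+1})=\big(e^{\mathrm ih/2},\,-2\cos(3h/2),\,e^{-\mathrm ih/2}\big),\qquad\zeta_l=t_l+\mathrm ir_l.\tag{10}$$

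**Lemma 4.** *Let $j\ge2$ and $j+1<m/2$. There are a vector $u^j$ supported on $\{j-1,j,j+1\}$ and a real number $\lambda_j$, with $1\le|\lambda_j|\le m^3$, such that*

$$J_xu^j=\delta e_0,\qquad u^j=\lambda_jg^j+O^*(\delta).$$

**Proof.** Put $I=\{j-1,j,j+1\}$. Let $u_l=(r_l+\mathrm it_l)x_l$ for $l\in I$, and $u_l=0$ otherwise. Impose the following six real linear equations on the six unknowns:

$$\sum_{l\in I}\zeta_le^{-\mathrm i(\varphi_l-\varphi_j)}=0,\qquad(J_xu)_l=0\quad(l\in I),\qquad t_{j-1}=\cos(h/2).\tag{11}$$

First solve this system with $v$ in place of $x$. Using the complex equation and (8), the three middle equations become

$$Rr_{j-1}=t_{j-1},\qquad Rr_{j+1}=-t_{j+1},\qquad Rr_j+\operatorname{Re}(\zeta_{j+1}e^{-\mathrm ih}-\zeta_{j-1}e^{\mathrm ih})=0.$$

The first two give $\zeta_{j-1}=e^{\mathrm ih/2}$ and $\zeta_{j+1}=be^{-\mathrm ih/2}$ for some real $b$. The complex equation then gives $\zeta_j=-e^{3\mathrm ih/2}-be^{-3\mathrm ih/2}$. The remaining equation reads

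$$(b-1)\big(R\sin(3h/2)+\cos(3h/2)\big)=0.$$

Thus (10) is the unique solution.

With arbitrary right-hand sides, the same elimination divides only by $R$, $\cos(h/2)$ and $R\sin(3h/2)+\cos(3h/2)$. Each of these is at least $1/2$, so the inverse matrix has norm $O^*(1)$. Passing from $v$ to $x$ changes the coefficients by $O^*(\delta)$. Hence (11) has a solution $u=g^j+O^*(\delta)$.

Let $k\notin I\cup\{0\}$. The three differences $\varphi_l-\varphi_k$, $l\in I$, have the same sign. By (8) and the complex equation in (11), $(J_xu)_k=0$ exactly. Therefore $J_xu$ is a multiple of $e_0$.

To compute this multiple, put $\theta_l=\varphi_l-\varphi_0$. The motion of $x_l$ changes $|x_l-x_0|$ at the rate

$$\frac{2(1+\delta)\sin\theta_l\,(r_l\sin\theta_l+t_l\cos\theta_l)-\delta r_l}{\sqrt{\delta^2+4(1+\delta)\sin^2\theta_l}},$$

which equals

$$\sqrt{1+\delta}\,\operatorname{Re}(\zeta_le^{-\mathrm i\theta_l})-\frac{\delta r_l}{2\sin\theta_l}+O^*(\delta^2).$$

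The first terms sum to zero over $I$, again by (11). Hence $(J_xu)_0=\delta(\kappa_j+O^*(\delta))$, where

$$\kappa_j=-\frac{\sin(h/2)}2\left(\frac1{\sin((j-1)h)}-\frac1{\sin((j+1)h)}\right).$$

The expression in large parentheses is at most $1/\sin h$ and at least $2\cos(jh)\sin h\ge2\sin^2h$. Thus $m^{-3}\le|\kappa_j|\le1$. Take $u^j=\delta u/(J_xu)_0$ and $\lambda_j=1/\kappa_j$. □

The next lemma will force a selection to use exactly one site near each vertex.

**Lemma 5.** *Place $\mu_j\in\{0,1,2\}$ points at $v_j$, where $\sum_j\mu_j=m$ and not all $\mu_j$ equal 1. Then two of these points have totals differing by at least $(4m)^{-m}$.*

**Proof.** Some multiplicity is 2. Since $m$ is odd, another is 1. Every chord of the polygon has length $2\sin(2\pi k/m)$ for some $1\le k\le(m-1)/2$. The difference between the totals at these two vertices is therefore

$$\sum_k 2n_k\sin(2\pi k/m),$$

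with integers $n_k$ satisfying $\sum_kn_k=(m-2)-(m-1)=-1$ and $\sum_k|n_k|\le2m$.

Let $\tau=e^{2\pi\mathrm i/m}$. The difference has the same modulus as the algebraic integer $\alpha=\sum_kn_k(\tau^k-\tau^{-k})$. Since $m$ is prime, $\tau,\dots,\tau^{m-1}$ are linearly independent over $\mathbb Q$, so $\alpha\ne0$. The images of $\alpha$ under the $m-1$ automorphisms of $\mathbb Q(\tau)$ have modulus at most $4m$, and their product is a nonzero integer. Hence $|\alpha|\ge(4m)^{-m}$. □

### 5.2. The reduction

Reductions from PARTITION with high-precision coordinates have been used for other Euclidean problems, for example in [4]. Local choices whose leading long-range effects cancel appear, for a different objective, in [5].

**Proposition 4.** *For every fixed positive integer $s$, it is NP-hard to approximate Min-Diff DP in the Euclidean plane within a factor $2^{n^s}$.*

**Proof.** PARTITION asks whether positive integers $a_1,\dots,a_q$ admit signs with $\sum_k\pm a_k=0$ [7]. Let $A=\sum_ka_k$, and choose a prime $m$ with $8q<m<16q$. Set

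$$n=m+3q,\qquad\rho=2^{n^s},\qquad\delta=\big(\rho A^2(4m)^mm^{c_0}\big)^{-1}.$$

Take $x$ from Lemma 3. For $k=1,\dots,q$, call $\{4k-2,4k-1,4k\}$ *block $k$*. Lemma 4 applies to its middle index. For each $l$ in block $k$, create the two sites

$$x_l\pm\delta^2a_ku^{4k-1}_l.$$

For every other index $l$, create the single site $x_l$. This gives $n$ sites, of which $m$ must be selected. There are three kinds of selections.

*Case 1: some index is not represented exactly once.* Each site is within $O^*(A\delta)$ of its polygon vertex. Lemmas 1 and 5 give

$$\operatorname{Diff}(M)\ge(4m)^{-m}-O^*(A\delta)\ge\delta^3.$$

In the other two cases, $M$ is described by signs $\sigma_l$ on the blocks. Its configuration is $x+\delta^2u$, where $u_l=\sigma_la_ku_l^{4k-1}$ on block $k$ and $u_l=0$ outside the blocks. Taylor's theorem and Lemma 3 give

$$\operatorname{Diff}(M)=\delta^2\operatorname{osc}(J_xu)+O^*(A^2\delta^4).\tag{12}$$

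*Case 2: the signs are not constant on some block $k$.* Obtain $\bar u$ from $u$ by replacing each $u^j$ with $\lambda_jg^j$. Then $J_xu=J_v\bar u+O^*(A\delta)$. Put $j=4k-1$. Index $j-2$ belongs to no block, so (9) and (10) give

$$\begin{aligned}
(\Lambda J_v\bar u)_j&=2a_k\lambda_j\cos(h/2)\,(\sigma_{j-1}-\sigma_{j+1}),\\
(\Lambda J_v\bar u)_{j-1}&=2a_k\lambda_j\cos(3h/2)\,(\sigma_j-\sigma_{j-1}).
\end{aligned}$$

One of these has absolute value at least 2. On the other hand, $(\Lambda J_v\bar u)_0=0$, because the indices $m-1$, $0$ and $1$ belong to no block. Thus $\operatorname{osc}(J_v\bar u)\ge1/2$, and (12) yields

$$\operatorname{Diff}(M)\ge\delta^2/2-O^*(A^2\delta^3)\ge\delta^3.$$

*Case 3: each block $k$ has a single sign $\epsilon_k$.* Lemma 4 gives $J_xu=\delta\big(\sum_k\epsilon_ka_k\big)e_0$. By (12) and the choice of $\delta$,

$$\left|\operatorname{Diff}(M)-\delta^3\Big|\sum_k\epsilon_ka_k\Big|\right|\le\frac{\delta^3}{8\rho}.$$

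The optimum is therefore at most $\delta^3/(8\rho)$ in a yes-instance and at least $7\delta^3/8$ in a no-instance. After applying Lemma 1 with $g=\delta^3/\rho$, it is at most $\delta^3/(4\rho)$ or at least $3\delta^3/4$, respectively. A $\rho$-approximation thus returns a value of at most $\delta^3/4$ in the first case and at least $3\delta^3/4$ in the second. Evaluating the returned selection to polynomially many bits decides PARTITION.

It remains to check that the rounded sites can be computed in polynomial time. The construction has a bounded number of stages: the three corrections in Lemma 3, the systems (11), their normalization, and the formation of the sites. Each stage uses polynomially many arithmetic operations and evaluations of elementary functions. By the bounds above, it amplifies errors by at most a polynomial in $m$, $A$ and $1/\delta$. Since $\log(1/\delta)$ is polynomial in the input length, polynomial working precision suffices. □

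Propositions 1–4 together prove Theorem 1.

## 6. Graph-theoretic interpretation

Shortest-path distances in a square grid graph are rectilinear distances. The sites of Proposition 2 fit into a grid of polynomial size, and all totals are polynomially bounded integers. This has the following consequence.

**Corollary 1.** *Given an unweighted square grid graph and a set of candidate vertices, the decision versions of Max-Minsum DP and Min-Diff DP under shortest-path distance are NP-complete. Neither problem has a fully polynomial approximation scheme on these instances unless P = NP.*

In particular, the PTAS for remote-star in [1] cannot be made fully polynomial, even in the rectilinear plane, unless P = NP.

As explained in [9], $c(M,u)$ is also the weighted degree of $u$ in the subgraph induced by $M$. Min-Diff DP then asks for an induced subgraph that is as nearly regular as possible, and Proposition 4 reads as follows.

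**Corollary 2.** *Let a complete graph be given by $n$ integer points in the plane, written in binary, with Euclidean edge weights. For every fixed $s$, it is NP-hard to approximate, within a factor $2^{n^s}$, the least difference between the maximum and minimum weighted degree of an induced subgraph on $m$ vertices.*

## 7. Conclusion

For rectilinear distances, the strong NP-hardness of Max-Minsum DP and Min-Diff DP established in [9] holds already in the plane. Ordinary NP-hardness holds there for every fixed rational $p>1$. Since both problems are polynomial on a line, two is the least dimension in which they are hard, unless P = NP. In the Euclidean plane the two equity measures also differ sharply: Max-Minsum DP has a PTAS [1], whereas Min-Diff DP is NP-hard to approximate even within an exponential factor.

Two questions remain open. Our Euclidean reductions use exponentially large coordinates, and we do not know whether either problem is strongly NP-hard in the Euclidean plane. We also do not know whether Min-Diff DP has a constant-factor approximation in the rectilinear plane.
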